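\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\vx}{{\bm{x}}}
\newcommand{\yn}{\widetilde{y}}
\newcommand{\en}{\widetilde{\eta}}

\title{A One-Inequality Proof of the Error Bound for Noisy Label Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to clean a noisy dataset is to distrust the labels that receive low confidence from a model trained on it. Zheng et al.\ (2020) justified this practice: under the Tsybakov condition, a label is rarely both correct and below an explicit confidence threshold. Their proof uses two lemmata and a nested case analysis. In this paper, we prove the same theorem, with the same hypotheses and threshold, from one pointwise inequality. The proof uses no lemma and no case analysis, and one further observation gives the optimal constant. The same method proves their multiclass theorem and the error bounds for their correction algorithm.
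\end{abstract}

\section{Introduction}

Large training sets usually contain wrong labels. Many training methods cope with them by consulting a \emph{noisy classifier}, i.e., a model fitted to the corrupted data, and then discarding or replacing the labels it finds implausible \citep{han2018,tanaka2018}.

\citet{zheng2020} explained why this can work. Suppose the noisy classifier is within $\epsilon$ of the conditional distribution of the noisy label, and the clean distribution satisfies the Tsybakov condition with constants $C$ and $\lambda$. Their main theorem bounds by $C[O(\epsilon)]^\lambda$ the probability that a label is correct and yet has confidence below a certain threshold $\Delta$.

Their proof first settles $\epsilon=0$ in two lemmata and then repeats the calculation for general $\epsilon$. Each pass treats the two labels separately. For each label, it converts the event into an interval of values of the clean conditional probability, and locates the endpoint according to which noise rate is larger. The Tsybakov condition is applied once per label, and the results are combined.

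In this paper, we show that \emph{none of these distinctions is needed}. We bound the confidence on the correct label from below, whichever label that is:
\[
\text{confidence on the correct label}+\epsilon\ \ge\ \Delta+(1-\text{sum of the noise rates})\times\text{margin}.
\]
Low confidence on the correct label therefore forces a small margin, which is exactly the event that the Tsybakov condition controls. We make two contributions:
\begin{itemize}
\item We give a self-contained proof of the main theorem of \citet{zheng2020}, at full strength, whose whole calculation is one displayed line (Section~\ref{sec:proof}).
\item We use that line to find the exact worst case of the probability in the theorem. Its multiclass analogue gives short proofs of their multiclass theorem and of the error bounds for their algorithm. The main proof does not depend on this material.
\end{itemize}

\subsection{Related Work}

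The closest work is \citet{zheng2020}. Theorems~\ref{thm:main}--\ref{thm:lrt} below are their results, written with explicit constants. Theirs is the only earlier proof of Theorem~\ref{thm:main} that we know. Among later works, \citet{zhang2021} analyze repeated correction under feature-dependent noise and different assumptions, and \citet{li2023} use a similar multiclass calculation for instance-dependent thresholds.

Another line of work studies how noise moves the decision boundary. The noisy conditional probability is an affine function of the clean one, so the Bayes classifier can be recovered by shifting a threshold \citep{natarajan2013,menon2015,reeve2019}. \citet{cheng2020} give two one-sided thresholds that certify the Bayes label from the exact noisy conditional probability. Like \citet{zheng2020}, we start from the affine relation, but we write it so that it reads the same for both labels.

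Finally, for clean labels it is classical that a plug-in classifier can differ from the Bayes classifier only where the margin is at most the estimation error; see \citet[Theorem~2.2]{devroye1996} and \citet[(1.8)]{audibert2007}. Our inequality is a noisy-label version of this idea. Thus the ingredients are known, and our contribution is the direct route from them to the theorem. No result from these works is used without proof.

\section{The Main Theorem: Bounding the Confidence on the Correct Label}

We fix the notation, and then state and prove the binary theorem. Afterwards we treat several classes and examine the tightness of the binary bound.

\subsection{Preliminaries and Assumptions}

Let $(\vx,y)$ have distribution $D$ on $\mathcal X\times\{0,1\}$. Write $\eta_i(\vx)=\Pr(y=i\mid\vx)$ and $\eta=\eta_1$. The \emph{correct label} of $\vx$ is the Bayes prediction $h^*(\vx)$, which is $1$ if $\eta(\vx)>\frac12$ and $0$ otherwise. The \emph{margin} of $\vx$ is $|\eta(\vx)-\frac12|$. The following condition \citep{tsybakov2004} says that small margins are rare.

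\begin{assumption}[Tsybakov Condition]\label{as:tsy}
The constants $C,\lambda>0$ and $t_0\in(0,\frac12]$ satisfy
\[
\Pr\big[\,|\eta(\vx)-\tfrac12|\le t\,\big]\le Ct^\lambda\qquad\text{for all }0\le t\le t_0.
\]
\end{assumption}

\noindent\textbf{The noise model.}
We observe a label $\yn$ with $\Pr(\yn=j\mid y=i,\vx)=\tau_{ij}$, where the $\tau_{ij}$ are constants. Write $\en_i(\vx)=\Pr(\yn=i\mid\vx)$ and $a=1-\tau_{01}-\tau_{10}$. Conditioning on $y$ gives, for either label $i$,
\begin{equation}\label{eq:affine}
\en_i=(1-\tau_{i,1-i})\,\eta_i+\tau_{1-i,i}\,(1-\eta_i)=a\,\eta_i+\tau_{1-i,i}.
\end{equation}
A noisy classifier is a measurable map $f:\mathcal X\to[0,1]$. Its confidences on the two labels are $f_1=f$ and $f_0=1-f$. Its error is $\epsilon=\|f_1-\en_1\|_\infty=\|f_0-\en_0\|_\infty$. All probabilities are over $(\vx,y,\yn)$, with $f$ fixed.

\subsection{The Main Theorem}

\begin{theorem}[\citealp{zheng2020}, Theorem 1]\label{thm:main}
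Suppose that Assumption~\ref{as:tsy} holds and that $\epsilon\le t_0(1-\tau_{01}-\tau_{10})$. Let $\Delta=\frac{1-|\tau_{10}-\tau_{01}|}{2}$. Then
\[
\Pr\big[\,\yn=h^*(\vx),\ f_{\yn}(\vx)<\Delta\,\big]\ \le\ C\left(\frac{\epsilon}{1-\tau_{01}-\tau_{10}}\right)^{\lambda}.
\]
\end{theorem}

The hypothesis implies $a\ge0$, and it permits $a=0$ only if $\epsilon=0$. We read $0/0$ as $0$; the proof shows that the event is impossible whenever $\epsilon=0$.

\medskip
\noindent\textbf{Meaning of the threshold.}
By \eqref{eq:affine}, each label keeps a fraction $a$ of its clean probability and gains at least the smaller noise rate. The threshold $\Delta$ is the amount this guarantees to a label of clean probability $\frac12$. The correct label has clean probability $\frac12$ plus the margin, so it is guaranteed more.

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
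Let $b=\min(\tau_{01},\tau_{10})$, so that $\Delta=\frac a2+b$. The correct label $u=h^*(\vx)$ has $\eta_u(\vx)=\frac12+|\eta(\vx)-\frac12|$. By the definition of $\epsilon$ and by \eqref{eq:affine},
\begin{equation}\label{eq:key}
f_u(\vx)+\epsilon\ \ge\ \en_u(\vx)\ \ge\ a\,\eta_u(\vx)+b\ =\ \Delta+a\,\big|\eta(\vx)-\tfrac12\big|.
\end{equation}
On the event in the theorem we have $f_u(\vx)<\Delta$, and hence $a\,|\eta(\vx)-\frac12|<\epsilon$. By Assumption~\ref{as:tsy} with $t=\epsilon/a\le t_0$, this has probability at most $C(\epsilon/a)^\lambda$.
\end{proof}

\begin{remark}\label{rem:larger}
The proof bounds the larger event $\{f_{h^*(\vx)}(\vx)<\Delta\}$, which does not involve the observed label. It also uses the Tsybakov condition only once. Adding the two bounds in the original proof gives $2C(\epsilon/a)^\lambda$.
\end{remark}

\subsection{Multiclass Setting}

Now let the labels be $1,\dots,N_c$, with $\eta_i$, $\en_i$ and $\tau_{ij}$ defined as before, so that $\en_i=\sum_j\tau_{ji}\eta_j$. The classifier outputs a probability vector $(f_i(\vx))_i$, and $\epsilon=\sup_{\vx,i}|f_i(\vx)-\en_i(\vx)|$. At a point $\vx$, let $u=h^*(\vx)$ and $s$ be the labels with the largest and second largest clean probability, with ties broken by a fixed rule. The margin is now $\gamma(\vx)=\eta_u(\vx)-\eta_s(\vx)$. The multiclass Tsybakov condition, with $C,\lambda>0$ and $t_0\in(0,1]$, is
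\begin{equation}\label{eq:tsy}
\Pr[\gamma(\vx)\le t]\le Ct^\lambda\qquad\text{for all }0\le t\le t_0.
\end{equation}
Put
\[
\kappa=\min_i\tau_{ii},\qquad B_i(\vx)=\tau_{ii}\,\eta_s(\vx)+\sum_{j\ne i}\tau_{ji}\,\eta_j(\vx).
\]

\begin{theorem}[\citealp{zheng2020}, Theorem 2]\label{thm:multi}
Suppose that \eqref{eq:tsy} holds and that $\epsilon\le t_0\kappa$. Let $\Delta_i=\min\{1,\inf_\vx B_i(\vx)\}$. Then
\[
\Pr\big[\,\yn=h^*(\vx),\ f_{\yn}(\vx)<\Delta_{\yn}\,\big]\le C(\epsilon/\kappa)^\lambda.
\]
\end{theorem}

\begin{proof}
The sums $\en_u$ and $B_u$ differ only in the term containing $\tau_{uu}$. Thus
\begin{equation}\label{eq:keymulti}
f_u(\vx)+\epsilon\ \ge\ \en_u(\vx)\ =\ B_u(\vx)+\tau_{uu}\,\gamma(\vx)\ \ge\ B_u(\vx)+\kappa\,\gamma(\vx).
\end{equation}
On the event in the theorem we have $f_u(\vx)<\Delta_u\le B_u(\vx)$, and hence $\kappa\gamma(\vx)<\epsilon$. Apply \eqref{eq:tsy} with $t=\epsilon/\kappa$.
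\end{proof}

\begin{remark}
Inequality \eqref{eq:keymulti} is a pointwise form of the calculation in the supplement of \citet{zheng2020}. That calculation does not already give Theorem~\ref{thm:main} when $N_c=2$, because the thresholds differ. For instance, $\Delta_i=0$ as soon as $\eta_i$ equals $1$ at some point.
\end{remark}

\subsection{Tightness of the Bound}

\citet{zheng2020} examine tightness by experiment. In the binary setting, \eqref{eq:key} lets us compute the worst case exactly.

\begin{proposition}\label{prop:tight}
Fix $C,\lambda,t_0$ for which some distribution satisfies Assumption~\ref{as:tsy}. Fix noise rates and an error with $0<\epsilon\le t_0a$. Over all $(\mathcal X,D)$ satisfying Assumption~\ref{as:tsy} and all $f$ with error $\epsilon$,
\[
\sup\ \Pr\big[\,\yn=h^*(\vx),\ f_{\yn}(\vx)<\Delta\,\big]=(\Delta+\epsilon)\,\min\big\{1,\ C(\epsilon/a)^\lambda\big\}.
\]
\end{proposition}

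\begin{proof}
Wherever $f_u(\vx)<\Delta$, we have $\Pr(\yn=u\mid\vx)=\en_u(\vx)<\Delta+\epsilon$. By Remark~\ref{rem:larger}, these points have mass at most $\min\{1,C(\epsilon/a)^\lambda\}$. Integrating over them gives the upper bound.

For the lower bound, choose the label $i$ so that $\tau_{1-i,i}=b$. Take $0<r<\epsilon/a$ and put $p=\min\{1,Cr^\lambda\}$. Let $\mathcal X$ consist of two points $\vx_1,\vx_2$ of masses $p,1-p$, with $\eta_i(\vx_1)=\frac12+r$ and $\eta_i(\vx_2)=1$. The probability in Assumption~\ref{as:tsy} is $0$ for $t<r$, and is $p\le Ct^\lambda$ for $r\le t<\frac12$. At $t=\frac12$ it is $1$, as it is for every distribution. So the assumption holds, by our choice of $C,\lambda,t_0$.

Set $f_i=\en_i-\epsilon$. This takes values in $[0,1]$, since $\en_i\ge\Delta\ge a/2\ge\epsilon$. We have $\en_i(\vx_1)=\Delta+ar$ and so $f_i(\vx_1)<\Delta$. The event therefore has probability at least $(\Delta+ar)\,p$. Let $r$ increase to $\epsilon/a$.
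\end{proof}

\section{The Algorithm: Error Bounds from the Same Inequality}

We return to $N_c$ classes. Let $m$ be a label maximizing $f_i(\vx)$. Given a threshold $\hat\delta$, the likelihood ratio test of \citet{zheng2020} \emph{flips} the label to $\yn_{new}=m$ if $f_{\yn}(\vx)<\hat\delta f_m(\vx)$. Otherwise it \emph{keeps} $\yn_{new}=\yn$. The test cannot succeed when the correct label is neither candidate, so put $\Psi=\Pr[u\notin\{m,\yn\}]$.

For each value of $\yn$, their two ideal thresholds are the largest $\delta_1$ and the smallest $\delta_2$ such that
\[
\delta_1f_m(\vx)\le B_{\yn}(\vx)\quad\text{and}\quad f_{\yn}(\vx)\le\delta_2B_m(\vx)\qquad\text{for all }\vx.
\]

\begin{theorem}[cf.\ \citealp{zheng2020}, supplement, Theorem 3]\label{thm:lrt}
Suppose that \eqref{eq:tsy} holds, $\kappa>0$, $\xi\ge0$ and $\epsilon+\xi\le t_0\kappa$. Put $E=C\big((\epsilon+\xi)/\kappa\big)^\lambda+\Psi$.
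\begin{enumerate}
\item If $|\hat\delta-\delta_1|\le\xi$ for each value of $\yn$, then $\Pr[\yn_{new}\ne h^*(\vx),\ \yn\text{ is flipped}]\le E$.
\item If $0<\delta_2<\infty$ and $|\hat\delta-\delta_2|\le\xi\delta_2$ for each value of $\yn$, then $\Pr[\yn_{new}\ne h^*(\vx),\ \yn\text{ is kept}]\le E$.
\end{enumerate}
\end{theorem}

\begin{proof}
At a cost of $\Psi$, we may assume $u\in\{m,\yn\}$. In part 1, a wrong flip then means $u=\yn$, so
\[
f_u<\hat\delta f_m\le\delta_1f_m+\xi\le B_u+\xi.
\]
In part 2, keeping a wrong label means $u=m$, so
\[
(1-\xi)\,\delta_2f_u\le\hat\delta f_u\le f_{\yn}\le\delta_2B_u.
\]
Since $f_u\le1$, both parts give $f_u\le B_u+\xi$. By \eqref{eq:keymulti}, $\kappa\gamma\le\epsilon+\xi$. Apply \eqref{eq:tsy} with $t=(\epsilon+\xi)/\kappa$.
\end{proof}

\begin{remark}
The original theorem has a different smallness condition. Ours can be dropped by replacing $C$ with $\max\{C,t_0^{-\lambda}\}$, since \eqref{eq:tsy} then holds for all $t\ge0$.

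We follow the supplement of \citet{zheng2020} in bounding error probabilities. Their main text instead prints lower bounds on joint probabilities such as $\Pr[\yn_{new}=h^*(\vx),\ \yn\text{ is flipped}]$, and we do not claim that form. Read literally, it fails on a one-point space without noise, with $f=(\eta_1,\eta_2)=(\frac34,\frac14)$ and $\hat\delta=\delta_1=\frac13$. There $\epsilon=\xi=\Psi=0$, yet no label is flipped.
\end{remark}

\section{Conclusion}

Up to the estimation error, a noisy classifier's confidence on the correct label exceeds the threshold by at least a fixed multiple of the margin. This one inequality proves the main theorem of \citet{zheng2020} and identifies its optimal constant. Its multiclass form gives their multiclass theorem and the error bounds for their label correction test.

\end{document}
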